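# The limit distribution of the grey wolf optimizer without stagnation: an exact law of origin bias under noise with re-evaluated leaders

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the limit distribution of the solution returned by the grey wolf optimizer (GWO) when the three leaders move and the objective is observed with noise. The objective $f$ is any $C^2$ function on a box, and positions are clipped to the box. The noise is additive, with a smooth positive density and an arbitrarily small level. The leaders are re-evaluated once every $H$ iterations, for any fixed $H$. Firstly, the drift and covariance of the centroid of the leaders are derived. Then, every coordinate whose range contains 0 is proved to tend to 0 exponentially fast in the total number of iterations, whatever $f$ is. On a box containing the origin, this GWO therefore converges to the origin, wherever the minimizer lies. Finally, the other coordinates are proved to have a limit density proportional to $e^{-\theta f(\mathbf x)}\prod_j x_j^{-2}$, with an explicit constant $\theta$. This gives the exact structural bias and a criterion for order-2 stability. For leaders that are never re-evaluated, convergence to 0 is proved for coordinates whose range ends at 0, provided that $f$ is constant or the logarithm of the noise density is Lipschitz.

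## 1. Introduction

Meta-heuristic algorithms are mainly applied to objectives that can only be measured or simulated, and such evaluations are often noisy. The user expects the returned solution to be determined by the objective. However, the operators of an algorithm may have preferences of their own. Kononova et al. [4] called this structural bias. They proposed to detect it by running the algorithm on pure noise and inspecting the distribution of its output, and they proved a variance reduction theorem for a simplified genetic algorithm. Experiments with shifted benchmarks have since found a bias towards the origin, or the center of the box, in about half of the human-designed meta-heuristics tested [5, 6].

The grey wolf optimizer (GWO) [1] is one of the best known examples. Its search agents are guided by three leaders, and the amplitude of their moves decreases linearly during the run. Niu et al. [7] observed that its accuracy deteriorates when the minimizer is moved away from the origin, and the tests in [5, 6] confirm this.

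A quantitative theory of the GWO was started by Wang and Shi [2, 3] under the stagnation assumption, which freezes the leaders. They showed that a new solution is distributed symmetrically about the centroid of the leaders, computed its moments, and proved order-1 and order-2 stability. Their results raise a question: if every step is symmetric, where does the preference for the origin come from, and how strong is it compared with the objective? Stagnation cannot answer this, since it removes both the objective and the motion of the leaders. For another swarm algorithm, Vrabel [8] showed that a population initialized in a coordinate subspace can be unable to leave it. We know of no proof that the GWO is attracted to such a subspace regardless of the objective, and of no formula for the distribution of its output.

In this paper, we answer the question for noisy evaluations with periodically re-evaluated leaders. Let $Z$ be the set of coordinates whose range contains 0. For every $C^2$ objective and every positive level of smooth noise, we prove that the returned solution converges in distribution to the law
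$$x_j=0\quad(j\in Z),\qquad \text{density of the other coordinates}\ \propto\ e^{-\theta f(\mathbf x)}\prod_{j\notin Z}x_j^{-2}.$$
The dimension, the population size $N\ge3$ and the re-evaluation period are arbitrary and fixed, and the control parameter follows its standard schedule. Thus the origin bias is exactly a weight $x_j^{-2}$ in each coordinate. Where this weight is not integrable, it overrides the objective.

Parts of this picture have precedents. Laws of the form $e^{-\theta f}$ arise from the balance of selection and random drift in population genetics [10], and evaluation noise has been used as a temperature in [11]. Beyer and Arnold [9] studied the related steady state of evolution strategies on noisy quadratic functions. Noise proportional to the parameters is known to drive coordinates to zero in stochastic gradient descent [12]. Our proofs use the perturbed test function method [13] and an oscillation bound of the kind used in [14].

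The paper is organized as follows. Section 2 introduces the GWO with noisy evaluations. Section 3 analyzes the motion of the leaders between two re-evaluations. Section 4 gives the limit distribution and its consequences. Section 5 concludes. The proofs are collected in the Appendix.

## 2. An introduction of GWO with noisy evaluations

The problem is to minimize $f$ over $\Omega=\prod_{j=1}^D[L_j,U_j]$, where $L_j<U_j$. Let $T$ be the total number of iterations. The state at iteration $t$ consists of three leaders $\mathbf p_k(t)$, called the α, β and δ wolves, and $N\ge3$ agents $\mathbf x_i(t)$. With $\mathbf m=\frac13\sum_k\mathbf p_k$, the agents are updated by
$$x_{ij}(t+1)=\Pi_j\big(m_j(t)+\eta_{ij}\big),\qquad \eta_{ij}=\frac13\sum_{k=1}^3A_{kij}\,|C_{kij}p_{kj}(t)-x_{ij}(t)|. \tag{2.1}$$
Here $\Pi_j$ is the projection (clipping) onto $[L_j,U_j]$. The coefficients $A_{kij}\sim U[-a(t),a(t)]$ and $C_{kij}\sim U[0,2]$ are drawn independently in every iteration, and
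$$a(t)=2(1-t/T). \tag{2.2}$$

An evaluation at $\mathbf x$ returns $f(\mathbf x)+\sigma\xi$, with an independent copy of $\xi$ each time. The new leaders are chosen from the observed values by any one of the following rules.

- **(S)** The agents are examined in turn. Each replaces the best leader whose value exceeds its own, if there is one. This is the rule in Eqs. (2.4)–(2.6) of [2].
- **(E)** The new leaders are the best three among the old leaders and the agents.
- **(P)** The new leaders are the best three agents.

Once every $H$ iterations, the stored values of the leaders are overwritten by new evaluations. This prevents a lucky observation from keeping its place forever. It costs three evaluations and changes nothing when $\sigma=0$. Rule (P) does not use stored values, and we set $H=1$ for it. The procedure is given in Fig. 1.

```
1:  Take any initial agents and leaders in Ω
2:  for t = 1, ..., T-1
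3:      Update all agents by (2.1)-(2.2) and evaluate them
4:      if H divides t-1, re-evaluate the leaders and sort them
5:      Choose the new leaders by rule (S), (E) or (P)
6:  end for
7:  return p_1(T)
```

Fig. 1. Pseudo-code of the GWO with noisy evaluations.

## 3. Analytical model of the motion of the leaders

### 3.1 Preliminaries and assumptions

The following assumptions hold everywhere except in section 4.4.

**Assumption 1.** The function $f$ is $C^2$ in a neighborhood of $\Omega$.

**Assumption 2.** The level $\sigma$ is positive, and $\xi$ has a positive $C^2$ density $\varphi$ with integrable $\varphi'$ and $\varphi''$. Gaussian, logistic and Student noise are examples.

**Assumption 3.** The period $H$ is finite and does not depend on $T$.

Let $R=\max_j\max(|L_j|,|U_j|)$, and let $\mathbf o$ be the center of $\Omega$. Consider the $j$th coordinates of all leaders and agents. We write $\rho_j$ for their largest modulus and $r_j$ for their diameter. The spread of the leaders is described by the matrix
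$$\Gamma=\sum_{k=1}^3(\mathbf p_k-\mathbf m)(\mathbf p_k-\mathbf m)^{\mathsf T}.$$
Positive constants $c,C$, and those in $O(\cdot)$, may depend on $f,\Omega,N,H,\varphi,\sigma$ and the rule. They do not depend on $T$, on the state, or on the small parameter $\varepsilon$ used below.

We start from the conditional form of the variance formula in proposition 3.3 of [2].

**Proposition 1.1**

Given the state, the $\eta_{ij}$ are independent and symmetric, $|\eta_{ij}|\le3a(t)\rho_j$, and
$$\mathbb E\eta_{ij}^2=\frac{a(t)^2}{27}\Big(m_j^2+\frac43\Gamma_{jj}+3(x_{ij}-m_j)^2\Big). \tag{3.1}$$

When all wolves coincide, this variance equals
$$s_j^2=a(t)^2m_j^2/27.$$
The weight $x_j^{-2}$ in the limit law will come from its reciprocal.

### 3.2 Concentration of the pack

Fix $0<\varepsilon\le1/200$. The state is called *gathered* if $r_l\le9\varepsilon R$ for all $l$. Coordinate $j$ is called *tight* if $r_j\le10\varepsilon\rho_j$. An iteration that replaces all three leaders is called a *renewal*.

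**Proposition 1.2**

Let $a(t)\le\varepsilon$. For any choice of three new leaders among the old leaders and the new agents:

(a) The next state is gathered if the present state is gathered or the iteration is a renewal.

(b) A tight coordinate remains tight.

(c) Always $\rho_j(t+1)\le(1+3\varepsilon)\rho_j(t)$. If $j$ is not tight at $t+1$, then $\rho_j(t+1)\le\rho_j(t)$, and $\rho_j(t+1)\le0.9\rho_j(t)$ in the case of a renewal.

A *round* is a block of $H$ iterations, the first of which contains a re-evaluation. In that first iteration all compared values are fresh. Since $f$ is bounded and $\varphi>0$, it is a renewal with conditional probability at least a constant $h>0$.

### 3.3 Moments of the centroid

A round contains $n=3+NH$ evaluations. Let $\mathbf z_1,\mathbf z_2,\mathbf z_3$ be the leaders at its start, and let $\mathbf z_4,\dots,\mathbf z_n$ be the evaluated agents in order. The ranking $\omega$ of the $n$ observed values determines all choices of leaders in the round. Let $S(\omega)$ be the set of indices of the final leaders.

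Define vectors $g_i(\omega)\in\mathbb R^n$ recursively. For $i\le3$, $g_i$ is the $i$th unit vector. For $i>3$, it is the $i$th unit vector plus the mean of the vectors of the three leaders that guided $\mathbf z_i$. Put $w(\omega)=\frac13\sum_{k\in S(\omega)}g_k(\omega)$.

For $u\in\mathbb R^n$, let $P_u(\omega)$ be the probability that the numbers $u_i+\sigma\xi_i$ have ranking $\omega$. Write $D_k(\omega)$ for $\partial P_u(\omega)/\partial u_k$ at $u=0$. We introduce three $n\times n$ matrices:
$$Q^{(1)}=-\sum_\omega\sum_{k=1}^nD_k\,w\,g_k^{\mathsf T},\qquad Q^{(2)}=\frac1{n!}\sum_\omega ww^{\mathsf T},\qquad Q^{(3)}=\frac1{n!}\sum_\omega\sum_{k\in S}(g_k-w)(g_k-w)^{\mathsf T}.$$
Each is invariant under simultaneous permutations of its first three rows and columns, because the algorithm treats the three starting leaders symmetrically. Set
$$\lambda_k=Q^{(k)}_{11}-Q^{(k)}_{12},\qquad \kappa_k=\sum_{i>3}Q^{(k)}_{ii}.$$

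**Proposition 1.3**

We have $\lambda_2\ge0$, $\kappa_2>0$, $\kappa_3\ge0$ and $0\le\lambda_3<1$.

We can therefore define
$$\chi=\frac{\kappa_3}{1-\lambda_3},\qquad \nu=\kappa_2+\lambda_2\chi>0,\qquad \theta=\frac{2(\kappa_1+\lambda_1\chi)}{\nu}. \tag{3.2}$$
The product $\sigma\theta$ depends only on $N$, $H$, $\varphi$ and the rule. In two cases it has a short expression.

**Corollary 1.1**

Let $H=1$, and let $\varphi_k$ be the expectation of $\varphi$ at the third smallest of $k-1$ independent copies of $\xi$. Then
$$\theta=\frac{2(N+2)(N+3)^2}{N(N+5)}\,\frac{\varphi_{N+3}}\sigma\quad\text{for (E)},\qquad \theta=\frac{2N\varphi_N}\sigma\quad\text{for (P) with }N\ge4 .$$

The drift of $m_j$ depends on the spread of the leaders and on all partial derivatives of $f$. This dependence is removed by passing to the corrected centroid
$$\mathbf y=\mathbf m-\frac{\lambda_1}{1-\lambda_3}\,\Gamma\,\nabla f(\mathbf m). \tag{3.3}$$
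In the next statement, $\Delta$ is the change over one round. All other quantities, and the conditional expectations, refer to the start $t$ of the round.

**Proposition 1.4**

Let $\varepsilon$ be small enough, $T\ge\varepsilon^{-2}$, $a(t)\le\varepsilon$, and let the state be gathered. Then there are boundary terms $B_l=O(\varepsilon)$, determined by $t$ and the state, with the following properties, where $b=\sum_l|B_l|$.

(a) $B_l>0$ only if $m_l-L_l\le C\varepsilon$, and $B_l<0$ only if $U_l-m_l\le C\varepsilon$. Moreover,
$$\mathbb E\,\Delta|\mathbf m-\mathbf o|^2\le C\varepsilon^2-cb. \tag{3.4}$$

(b) Let $j$ be tight, and put $E_j=|m_j|(\varepsilon^3+\varepsilon b)+\varepsilon|B_j|$. Then $y_j=m_j(1+O(\varepsilon^2))$, $\Delta y_j=O(\varepsilon|m_j|)$, and for every $l$,
$$\mathbb E\,\Delta y_j=-\tfrac12\theta\nu s_j^2\,\partial_jf(\mathbf m)+B_j+O(E_j), \tag{3.5}$$
$$\mathbb E\,\Delta y_j\Delta y_l=\lambda_2\Gamma_{jl}+\kappa_2\delta_{jl}s_j^2+O(E_j), \tag{3.6}$$
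$$\mathbb E\,\Delta\Gamma_{jl}=-(1-\lambda_3)(\Gamma_{jl}-\chi\delta_{jl}s_j^2)+O(E_j). \tag{3.7}$$
For $l=j$, the error in (3.6) is $O(|m_j|E_j)$. If $L_j\le0\le U_j$, then $B_jm_j\le0$.

Apart from the term $\varepsilon|B_j|$, the error $E_j$ is proportional to $|m_j|$. The expansion therefore remains useful arbitrarily close to the hyperplane $x_j=0$.

## 4. Analytical model of the distribution of the returned solution

Let
$$Z=\{j:L_j\le0\le U_j\},\qquad \Omega_0=\{\mathbf x\in\Omega:x_j=0\text{ for all }j\in Z\}.$$

### 4.1 Coordinates whose range contains zero

**Proposition 2.1**

Under assumptions 1–3, there are $c,C>0$ such that, for every $j\in Z$, every $T$ and every initial state,
$$\mathbb E\rho_j(t)\le Ce^{-cT}\qquad\text{for }(1-c)T\le t\le T. \tag{4.1}$$
In particular, if $\Omega$ contains the origin, then $\mathbb E|\mathbf p_1(T)|\le Ce^{-cT}$, wherever $f$ attains its minimum.

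**Remark 1**

There is no conflict with the symmetry found in [2]. A small symmetric step proportional to $m_j$ preserves the mean of $m_j$, but lowers the mean of $\ln|m_j|$ by an amount of order $a^2$. Under noise, selection contributes to $\ln|m_j|$ a drift of order $a^2m_j\partial_jf/\sigma$. This is negligible near zero, and elsewhere it forms only a finite barrier.

The rate $c$ may be very small when $\sigma$ is small. For rule (P), we can also show that it does not depend on the dimension.

**Corollary 2.1**

Consider rule (P), let $j\in Z$, and put $R_j=\max(|L_j|,|U_j|)$. If $R_j\max_\Omega|\partial_jf|\le\Lambda\sigma$, then $\mathbb E\rho_j(T)\le CR_je^{-cT}$, where $c$ and $C$ depend only on $N$, $\varphi$ and $\Lambda$.

For example, take $f=|\mathbf x-\mathbf x^*|^2$ on $[-1,1]^D$, with $\mathbf x^*$ in the box and $\sigma=1$. The range of $f$ is at least $D$ times the noise level. Nevertheless, rule (P) gives $\mathbb E\max_j|p_{1j}(T)|\le CDe^{-cT}$.

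### 4.2 The limit distribution

The following is the main conclusion of the paper.

**Proposition 2.2 (main theorem)**

Let assumptions 1–3 hold, and let the rule be (S), (E) or (P). As $T\to\infty$, for any initial states, $\max_jr_j(T)\to0$ in probability, and $\mathbf p_1(T)$ converges in distribution to the probability measure $\mu$ on $\Omega_0$ given by
$$\mu(d\mathbf x)\ \propto\ e^{-\theta f(\mathbf x)}\prod_{j\notin Z}\frac{dx_j}{x_j^2}. \tag{4.2}$$
Here $\theta$ is defined by (3.2). If $Z$ contains all coordinates, $\mu$ is the point mass at the origin.

Every agent has the same limit distribution, and no convexity of $f$ is needed. When $\theta>0$, the modes of (4.2) are the minimizers over $\Omega_0$ of
$$f(\mathbf x)+\frac2\theta\sum_{j\notin Z}\ln|x_j|.$$
The algorithm thus adds a logarithmic penalty to the objective, with a weight proportional to the noise level.

### 4.3 Structural bias, stability and global convergence

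If $f$ is constant, all continuous noise distributions produce the same law of rankings. Hence proposition 2.2 applies to the pure noise test of [4].

**Corollary 2.2**

On pure noise, with finite $H$, the coordinates of the returned solution are independent in the limit. For $j\in Z$ the limit is 0. For $j\notin Z$, the reciprocal $1/p_{1j}(T)$ becomes uniform on $[1/U_j,1/L_j]$.

On the range $[1,100]$, for instance, the limiting median is about $1.98$.

Following [2], order-1 stability means that all $\mathbb Ex_{ij}(T)$ converge as $T\to\infty$, and order-2 stability means that all variances of $x_{ij}(T)$ tend to 0. Both hold under stagnation. Since $\Omega$ is bounded, proposition 2.2 gives the convergence of all moments, and hence:

**Corollary 2.3**

Under assumptions 1–3, the GWO is order-1 stable. It is order-2 stable if and only if $\Omega$ contains the origin.

Finally, as $\theta\to\infty$, the measure (4.2) concentrates on the minimizers of $f$ in $\Omega_0$. This yields:

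**Corollary 2.4**

Under assumptions 1–3, $\lim_T\mathbb Ef(\mathbf p_1(T))\ge\min_{\Omega_0}f$. If $\theta>0$, as in corollary 1.1, then
$$\lim_{\sigma\to0}\ \lim_{T\to\infty}\mathbb Ef(\mathbf p_1(T))=\min_{\Omega_0}f .$$

In this double limit, the global minimum is reached exactly when some global minimizer lies in $\Omega_0$. Translating the variables so that no range contains 0 guarantees this for every $C^2$ objective.

### 4.4 Leaders that are never re-evaluated

Suppose now that line 4 of Fig. 1 is omitted, and that the initial leaders are the best three initial agents. Here our result is partial. It includes the test in [4], which uses pure noise on $[0,1]^D$.

**Proposition 3.1**

Consider rule (S) or (E) without re-evaluation. Assume either that $f$ is constant and the noise has a continuous distribution, or that $f$ is bounded and measurable and $\ln\varphi$ is Lipschitz. Let $\sigma>0$. If $L_j=0$ or $U_j=0$, then $P\{\rho_j(T)=0\}\to1$ as $T\to\infty$.

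The mechanism is simpler than in proposition 2.1, since clipping can place the whole pack exactly on the face $x_j=0$.

## 5. Conclusion

We have obtained the limit distribution of the GWO without the stagnation assumption, for $C^2$ objectives, smooth additive noise and any fixed re-evaluation period. The symmetric sampling distribution of [2] produces the weight $x_j^{-2}$ through its variance. If the range of a coordinate avoids 0, this weight multiplies $e^{-\theta f}$. If the range contains 0, the coordinate converges to 0 for every such objective.

The results do not cover $\sigma=0$, and the sign of $\theta$ has been determined only in the cases of corollary 1.1. It also remains open whether a coordinate with $L_j<0<U_j$ collapses when the leaders are never re-evaluated.

## Appendix

**Proof of proposition 1.1**

Symmetry follows from that of the $A_{kij}$, and the bound follows from $|C_{kij}p_{kj}-x_{ij}|\le3\rho_j$. Also $\mathbb EA_{kij}^2=a^2/3$ and $\mathbb E(C_{kij}p_{kj}-x_{ij})^2=(p_{kj}-x_{ij})^2+p_{kj}^2/3$. Summing over $k$ gives (3.1). □

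**Proof of proposition 1.2**

Fix a coordinate, drop its index, and mark the next state by primes. Let $I$ be the interval spanned by the old leaders, and let $\ell$ be its length. The point $m$ is at distance at least $\ell/3$ from both ends of $I$. For any $W\ge\rho$, the new agents lie within $3\varepsilon W$ of $m$. This gives $\rho'\le(1+3\varepsilon)\rho$ and two cases:

1. If $\ell\ge9\varepsilon W$, all new positions lie in $I$.
2. If $\ell<9\varepsilon W$, then $r'\le\max\{\ell,\ \frac23\ell+3\varepsilon W,\ 6\varepsilon W\}\le9\varepsilon W$. The bound $r'\le9\varepsilon W$ also holds after any renewal.

Taking $W=R$ proves (a). Now take $W=\rho$.

Tightness means that all positions vanish, or that they have one sign and the ratio of the smallest to the largest modulus is at least $1-10\varepsilon$. In case 1 this property is preserved, and $\rho'\le\rho$.

In case 2, and after a renewal, the next state is tight whenever $\rho'\ge0.9\rho$. This proves (c). It also proves (b), because a tight state has $\rho'\ge|m|-3\varepsilon\rho\ge(1-13\varepsilon)\rho$. □

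**Proof of proposition 1.3**

For $i\le3$ put $\boldsymbol\zeta_i=\mathbf z_i-\mathbf m$. For $i>3$, let $\boldsymbol\zeta_i$ be $\mathbf z_i$ minus the centroid of the leaders that guided it. By induction, $\mathbf z_k-\mathbf m=\sum_ig_{k,i}\boldsymbol\zeta_i$. Hence
$$\Delta\mathbf m=\sum_iw_i\boldsymbol\zeta_i,\qquad \Gamma+\Delta\Gamma=\sum_{k\in S}\sum_{i,i'}(g_{k,i}-w_i)(g_{k,i'}-w_{i'})\boldsymbol\zeta_i\boldsymbol\zeta_{i'}^{\mathsf T}. \tag{A.1}$$
Since $\boldsymbol\zeta_1+\boldsymbol\zeta_2+\boldsymbol\zeta_3=0$, the invariance of $Q^{(k)}$ gives
$$\sum_{i,i'\le3}Q^{(k)}_{ii'}\boldsymbol\zeta_i\boldsymbol\zeta_{i'}^{\mathsf T}=\lambda_k\Gamma. \tag{A.2}$$

The matrices $Q^{(2)}$ and $Q^{(3)}$ are positive semidefinite, so $\lambda_2,\lambda_3,\kappa_3\ge0$. All $w_i$ are nonnegative. An agent with the lowest value of the round is a final leader, and therefore
$$w_i(\omega)\ge\tfrac13\quad\text{if }i>3\text{ is ranked first by }\omega. \tag{A.3}$$
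In particular, $\kappa_2>0$.

Finally, suppose that every agent is placed exactly at the current centroid, so that $\boldsymbol\zeta_i=0$ for $i>3$. By (A.1) and (A.2), the final value of $\Gamma_{jj}$, averaged over all rankings, is $\lambda_3\Gamma_{jj}$. Replacing leaders by copies of the centroid never increases $\Gamma_{jj}$, and a renewal makes it zero. Some ranking produces a renewal, so $\lambda_3<1$. □

**Proof of corollary 1.1**

Adding multiples of $(1,1,1,0,\dots,0)$ to the $g_i$ changes neither $\lambda_k$ nor $\kappa_k$. For $H=1$ we may thus take all $g_i$ to be unit vectors. Then $Q^{(1)}_{ik}=-\frac13\partial_k\pi_i(0)$, where $\pi_i(u)$ is the probability that $i$ is selected.

Under (E), $n=N+3$, and $i$ is selected when its value is below the third smallest of the others. Hence $-\partial_i\pi_i(0)=\varphi_n/\sigma$. The off-diagonal entries of $Q^{(1)}$ are equal, and its rows sum to zero because a common shift changes no ranking. Under $P_0$, the set $S$ is a uniform triple, and $Q^{(3)}=\frac3nI-3Q^{(2)}$. Consequently
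$$\lambda_1=\frac{n\varphi_n}{3(n-1)\sigma},\quad \kappa_1=\frac{N\varphi_n}{3\sigma},\quad \lambda_2=\frac N{3n(n-1)},\quad \kappa_2=\frac N{3n},\quad \lambda_3=\frac2{n-1},\quad \kappa_3=\frac{2N}n .$$
Thus $\chi=2(n-1)/n$ and $\nu=N(n+2)/(3n^2)$, and (3.2) gives the first formula.

Under (P), we have $\lambda_1=\lambda_2=0$, $\kappa_1=N\varphi_N/(3\sigma)$ and $\kappa_2=1/3$, which gives the second. □

**Proof of proposition 1.4**

*Step 1: forced rankings.* Fix $\omega$, and run the round with the choices of leaders dictated by $\omega$. Write $\mathbb E^\omega$ for the expectation over the coefficients $A,C$ in this forced round. In a forced round, different coordinates evolve independently. By proposition 1.2, $\boldsymbol\zeta_i=O(\varepsilon)$, and $\zeta_{ij}=O(\varepsilon|m_j|)$ if $j$ is tight.

Put $u_i=f(\mathbf z_i)-f(\mathbf m)$, using the forced positions. For given coefficients, the actual round has ranking $\omega$ exactly when $u+\sigma\xi$ has ranking $\omega$. This follows by induction over its iterations. Hence any function $X$ of the positions and the ranking satisfies
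$$\mathbb EX=\sum_\omega\mathbb E^\omega[P_u(\omega)X]. \tag{A.4}$$
By assumption 2, $P_u(\omega)$ has bounded first and second derivatives in $u$. With assumption 1, this gives
$$P_u(\omega)=\frac1{n!}+\sum_{k,i}D_k\,g_{k,i}\,\nabla f(\mathbf m)\cdot\boldsymbol\zeta_i+O(\varepsilon^2). \tag{A.5}$$

*Step 2: clipping.* For $i>3$ write $\zeta_{il}=\eta_{il}+c_{il}$, where $\eta_{il}$ is the unclipped step from (2.1). Define
$$B_l=\frac1{n!}\sum_\omega\sum_{i>3}w_i(\omega)\,\mathbb E^\omega c_{il}.$$
All unclipped positions lie within $O(\varepsilon)$ of $\mathbf m$. For small $\varepsilon$, at most one end of $[L_l,U_l]$ is within reach, so all $c_{il}$ have one sign, the same for every $\omega$. This gives the sign conditions in (a). If $j\in Z$ is tight, all unclipped $j$th coordinates have the sign of $m_j$. Clipping moves them towards 0, so $B_jm_j\le0$.

The variable $c_{il}$ depends on $\omega$ only through the relative order of the evaluations other than $i$. Among the $n$ rankings with a given such order, one ranks $i$ first. By (A.3),
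$$\sum_\omega\mathbb E^\omega|c_{il}|\le3n\cdot n!\,|B_l|. \tag{A.6}$$

Now $\mathbb E^\omega\eta_{il}=0$, and $\sum_\omega w_i(\omega)$ is the same for $i=1,2,3$. Thus (A.1), (A.4) and (A.5) give $\mathbb E\Delta m_l=B_l+O(\varepsilon^2)$. The sign conditions give $(m_l-o_l)B_l\le-c|B_l|$, and (3.4) follows.

*Step 3: products of two steps.* Let $j$ be tight, and let $i,i'$ be not both at most 3. We claim that
$$\mathbb E^\omega\zeta_{ij}\zeta_{i'l}=\delta_{ii'}\delta_{jl}s_j^2+O(E_j), \tag{A.7}$$
with error $O(|m_j|E_j)$ when $l=j$.

For $l\ne j$ the expectation factorizes. By (A.6), it is $O(\varepsilon|B_j|)$ if $i>3$, and $O(\varepsilon|m_j|b)$ if $i\le3<i'$.

For $l=j$, removing the clipping terms changes the expectation by $O(\varepsilon|m_j||B_j|)$. The variables $\eta_{ij}$ are centered and uncorrelated under $\mathbb E^\omega$. During the round, the $j$th coordinate of the centroid is $m_j(1+O(\varepsilon))$, and $a^2$ changes by $O(\varepsilon/T)=O(\varepsilon^3)$. Hence (3.1) gives $\mathbb E^\omega\eta_{ij}^2=s_j^2+O(\varepsilon^3m_j^2)$, which proves the claim.

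*Step 4: moments.* Insert (A.1) and (A.5) into (A.4), and use (A.2) and (A.7). For the first moment we obtain
$$\mathbb E\Delta m_j=B_j-\lambda_1(\Gamma\nabla f)_j-\kappa_1s_j^2\partial_jf+O(E_j). \tag{A.8}$$
For the quadratic quantities it suffices to use $P_u(\omega)=1/n!+O(\varepsilon)$. This gives (3.7), and it gives (3.6) with $\mathbf m$ in place of $\mathbf y$, including the finer error for $l=j$.

*Step 5: the correction.* At both ends of the round, $\Gamma=O(\varepsilon^2)$ and $\Gamma_{jl}=O(\varepsilon^2|m_j|)$. This yields the bounds on $y_j$ and $\Delta y_j$, and allows $\mathbf m$ to be replaced by $\mathbf y$ in (3.6). Since $\Delta\nabla f(\mathbf m)=O(\varepsilon)$, Eq. (3.7) gives
$$\mathbb E\Delta(\Gamma\nabla f)_j=-(1-\lambda_3)\big[(\Gamma\nabla f)_j-\chi s_j^2\partial_jf\big]+O(E_j).$$
Combine this with (3.3) and (A.8). The terms $(\Gamma\nabla f)_j$ cancel, and $\kappa_1+\lambda_1\chi=\theta\nu/2$ gives (3.5). □

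**Proof of proposition 2.1**

Let
$$K=1+\frac{|\theta|\nu\max_\Omega|\partial_jf|}{\kappa_2},\qquad G(y)=\sqrt{1-e^{-Ky}} .$$
Differentiating $G^2$ twice gives
$$G''=-KG'-(G')^2/G. \tag{A.9}$$
On $(0,3R]$, the function $G$ is $\sqrt y$ times a function that is smooth and positive up to $y=0$. In particular, $y^k|G^{(k)}|\le CG$ for $k\le3$, and $yG'\ge cG$.

Consider a round that starts in a gathered state with $a(t)\le\varepsilon$. We construct a function $V\ge c\sqrt{\rho_j}$ of the state such that, for all small $\varepsilon$,
$$\mathbb E[V+\Delta V]\le\exp\big(-c_1a(t)^2+C_1\varepsilon^3\big)V. \tag{A.10}$$

*Case 1: $j$ is tight.* Set $V=G(|y_j|)\Psi$, where $\Psi=1+K_1\varepsilon|\mathbf m-\mathbf o|^2$ and $K_1$ is chosen below. If $m_j=0$, then $\rho_j=0$ forever. Otherwise we treat $m_j>0$, so that $B_j\le0$. The negative case is symmetric.

Apply Taylor's formula at $y_j$, together with (3.5), (3.6), $G''<0$ and $\lambda_2\Gamma_{jj}\ge0$:
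$$\mathbb E\Delta G\le\tfrac12s_j^2\big(|\theta|\nu|\partial_jf|\,G'+\kappa_2G''\big)+G'\,(B_j+C\varepsilon|B_j|)+C(\varepsilon^3+\varepsilon b)G.$$
The middle term is nonpositive for small $\varepsilon$. By (A.9) and the choice of $K$, the first term is at most $-\frac12\kappa_2s_j^2(G')^2/G\le-c_1a(t)^2G$.

By (3.4), $\mathbb E\Delta\Psi\le K_1\varepsilon(C\varepsilon^2-cb)$. Also $\Delta G\,\Delta\Psi=O(K_1\varepsilon^3G)$. For $\Psi\le2$, the terms containing $b$ in $\mathbb E\Delta V$ add up to at most $(2C-cK_1)\varepsilon bG$. Choose $K_1=2C/c$, and then $\varepsilon$ so small that $\Psi\le2$. This proves (A.10).

*Case 2: $j$ is not tight.* Set $V=K_2\sqrt{\rho_j}$, where $K_2=4\sqrt{2K}$. The function of case 1 is then at most $\frac12K_2\sqrt{\rho_j}$. If the round ends with $j$ tight, $V$ is multiplied by at most $\frac12(1+3\varepsilon)^{H/2}\le0.95$. Otherwise, by proposition 1.2, $V$ does not increase, and it is multiplied by at most $\sqrt{0.9}<0.95$ if a renewal occurs. Hence $\mathbb E[V+\Delta V]\le(1-h/20)V$, which implies (A.10) for small $\varepsilon$.

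*Iteration.* Fix a small $\varepsilon$ with $C_1\varepsilon\le c_1/128$, and let $T$ be large. There are $\varepsilon T/(8H)+O(1)$ rounds with $\frac34\varepsilon\le a\le\varepsilon$. Except with probability exponentially small in $T$, one of them contains a renewal, so that the state is gathered from their end onwards.

They are followed by $\varepsilon T/(4H)+O(1)$ rounds with $\frac14\varepsilon\le a\le\frac34\varepsilon$, and by at most $\varepsilon T/H$ rounds in total. At the start of any round with $a\le\varepsilon/4$, the product of the factors in (A.10) is therefore at most
$$C\exp\Big(-\frac{c_1\varepsilon^3T}{64H}+\frac{C_1\varepsilon^4T}H\Big)\le Ce^{-cT}.$$
Finally, $V$ is bounded, $\rho_j\le\sqrt R\sqrt{\rho_j}\le CV$, and $\rho_j$ grows by a bounded factor within a round. This proves (4.1). □

**Proof of corollary 2.1**

Rescale so that $R_j=1$. Every iteration is a renewal, so case 2 above applies with $h=1$.

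Let $j$ be tight with $m_j>0$. The new value of $m_j$ is positive and at most $m_j+Y$, where $Y=\frac13\sum_{i\in S}\eta_{ij}$. Let $\tilde u$ be the vector of the true values of the new agents after their $j$th coordinates have been reset to $m_j$. Given the state, $\tilde u$ is independent of the $\eta_{ij}$. Using $\tilde u$ in place of the true values changes the probability of each ranking by $O(am_j)$. Hence
$$\mathbb EY=O(a^2m_j^2),\qquad \mathbb EY^2\ge\tfrac13s_j^2-O(a^3m_j^3),\qquad Y=O(am_j),$$
with constants depending only on $N,\varphi,\Lambda$.

The function $G$ is increasing. For a sufficiently large $K$, Taylor's formula and (A.9) therefore give (A.10) with $V=G(|m_j|)$. The state need not be gathered, and the iteration is as before. □

**Proof of proposition 2.2**

By proposition 2.1, we may assume that some coordinate lies outside $Z$.

*Step 1: the final window.* Fix $\gamma>0$ and let $J=\lceil\gamma T^{2/3}\rceil$. The *window* consists of the last $J$ complete rounds. Let $\varepsilon$ be the value of $a$ at the start of the $J$ rounds preceding it. Then $\varepsilon$ has order $T^{-1/3}$, and $J\varepsilon^2=O(1)$. In steps 1–4, constants may also depend on $\gamma$.

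The number of renewals in those preceding rounds tends to infinity in probability. One renewal makes the state gathered. For $j\notin Z$, the quantity $\rho_j$ is bounded away from 0, so by proposition 1.2(c) a bounded number of renewals makes $j$ tight.

We may therefore condition on a state at the start of the window that is gathered and tight in all $j\notin Z$. These properties persist, and $\max_jr_j(T)=O(\varepsilon)$. The point $\mathbf p_1(T)$ differs by $O(\varepsilon)$ from the value of $\mathbf y$ at the end of the window. By (4.1) and a union bound, the coordinates in $Z$ tend to 0 in probability, uniformly over the window.

Give the $k$th round of the window the time $v=k/J\in[0,1]$. The partial sums of $\nu a^2/27$ over rounds converge uniformly to
$$\tau(v)=\tau_*\big(1-(1-v)^3\big),\qquad \tau_*=\tfrac4{81}\nu H^2\gamma^3 .$$

*Step 2: decomposition.* Summing (3.4) over the window gives $\mathbb E\sum b\le C$. Hence $\mathbb E\sum E_j=O(\varepsilon)$. For $j\notin Z$, Eq. (3.5) now gives
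$$y_j(v)=y_j(0)-\frac\theta2\sum\frac{\nu a^2}{27}m_j^2\,\partial_jf(\mathbf m)+M_j(v)+K_j(v)+o(1). \tag{A.11}$$
Here sums run over the rounds before $v$, $K_j=\sum B_j$, and $M_j=\sum(\Delta y_j-\mathbb E\Delta y_j)$ is a martingale. The term $o(1)$ tends to zero in probability, uniformly in $v$.

Next, sum (3.7). The sum of the $\Delta\Gamma_{jl}$ telescopes and is $O(\varepsilon^2)$. It differs from the sum of the conditional expectations by a martingale with $J$ increments of size $O(\varepsilon^2)$, which is $o(1)$ by Doob's inequality. Therefore
$$\sum(\Gamma_{jl}-\chi\delta_{jl}s_j^2)=o(1).$$
Also $\mathbb E\Delta y_j\,\mathbb E\Delta y_l=O(E_j)$. By (3.6) and $\nu=\kappa_2+\lambda_2\chi$, the predictable covariations for $j,l\notin Z$ are
$$\langle M_j,M_l\rangle(v)=\delta_{jl}\sum\frac{\nu a^2}{27}m_j^2+o(1). \tag{A.12}$$

*Step 3: compactness.* Let $\psi_j=y_j-K_j$. In (A.11), the drift increments are $O(1/J)$ and the martingale increments are $O(J^{-1/2})$. By Burkholder's inequality for fourth moments and Kolmogorov's criterion, the laws of the linearly interpolated $M_j$ and $\psi_j$ are relatively compact in $C[0,1]$.

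On any time interval,
$$\operatorname{osc}y_j\le\operatorname{osc}\psi_j+C\varepsilon. \tag{A.13}$$
Indeed, consider an increase of $y_j$ between two times. Just after the last intermediate round with $B_j>0$, we have $y_j\le L_j+C\varepsilon$, while $y_j\ge L_j-C\varepsilon$ at all times. From then on $K_j$ does not increase, so the remaining increase of $y_j$ is at most that of $\psi_j$. If there is no such round, the latter argument applies to the whole interval. Decreases are symmetric.

It follows that the laws of $(\mathbf y,M,K)$ are relatively compact.

*Step 4: the limit.* Let $(\mathbf X,M,K)$ be a subsequential limit. The process $\mathbf X$ is continuous and takes values in $\Omega_0$. The bound $\mathbb E\sum b\le C$ shows that $K_j$ has finite variation. By proposition 1.4(a), $K_j$ can increase only when $X_j=L_j$, and it can decrease only when $X_j=U_j$.

The approximating martingales have bounded fourth moments, so the martingale property and (A.12) pass to the limit. Thus, for $j,l\notin Z$,
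$$dX_j=-\tfrac\theta2X_j^2\,\partial_jf(\mathbf X)\,d\tau+dM_j+dK_j,\qquad d\langle M_j,M_l\rangle=\delta_{jl}X_j^2\,d\tau .$$
Put $Y_j=\ln|X_j|$ and $\Phi(\mathbf Y)=\theta f(\mathbf X)+\sum_{j\notin Z}Y_j$. By Itô's formula and Lévy's characterization of Brownian motion, in the clock $\tau$,
$$d\mathbf Y=d\mathbf W-\tfrac12\nabla\Phi(\mathbf Y)\,d\tau+\text{normal reflection at the faces of a bounded box}. \tag{A.14}$$

A stochastic differential equation with bounded Lipschitz coefficients and normal reflection in a bounded convex domain has a pathwise unique solution [15]. The gradient diffusion (A.14) has the usual reversible measure $e^{-\Phi(\mathbf Y)}d\mathbf Y$, as can be seen by unfolding the box across its faces into a torus. Since $e^{-Y_j}dY_j=dx_j/x_j^2$, this measure is $\mu$ in the original variables, after normalization.

*Step 5: forgetting the start.* Let $|A|$ denote the normalized volume of a subset $A$ of the box. Without drift, the solution of (A.14) is a product of reflected Brownian motions. At time 1 it lies in $A$ with probability at least $c|A|$, from every starting point.

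The drift is bounded, so the reciprocal of the Girsanov density has bounded expectation under the driftless law. By the Cauchy–Schwarz inequality, $P\{\mathbf Y(1)\in A\}\ge c|A|^2$ for every start. Apply this to $A$ and to its complement. The time-1 laws from any two starts are then within total variation distance $1-c/2$. Hence the law of $\mathbf X$ at clock time $\tau_*$ is within $Ce^{-c\tau_*}$ of $\mu$, with constants independent of $\gamma$.

Every subsequential limit of the law of $\mathbf p_1(T)$ is therefore within $Ce^{-c\tau_*}$ of $\mu$, for every $\gamma$. Letting $\gamma\to\infty$ shows that it equals $\mu$. □

**Proof of proposition 3.1**

We treat $L_j=0$. If $f$ is constant, assume $f=0$. Apply the distribution function of $\sigma\xi$ to all observed values, which almost surely changes no comparison. Given the past and the new positions, the values of one iteration are then independent, with densities between $1/K_0$ and $K_0$ on $(0,1)$, for a constant $K_0\ge1$.

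For $t\le T/8$ we have $a(t)\ge7/4$. Hence $A_{kij}\le-3/2$ with probability at least $1/14$. Independently, $|C_{kij}p_{kj}-x_{ij}|\ge\frac23p_{kj}$ with probability at least $1/3$. If both events occur for $k=1,2,3$, then $x_{ij}(t+1)=0$. From every state, all new agents therefore have $j$th coordinate 0 with probability at least $42^{-3N}$.

Fix a large $K$. Call an iteration $t\ge2KK_0$ *regular* if the three stored values lie in $[1/(Kt),K/t]$. The lower bound fails with probability at most $NK_0/K$. For the upper bound, divide the iterations $2,\dots,t$ into three nearly equal parts. Under both rules, it holds if the $k$th part produces a value in $\big(\frac{(k-1)K}{3t},\frac{kK}{3t}\big)$ for $k=1,2,3$. Thus $t$ fails to be regular with probability at most
$$q_K=NK_0/K+3e^{-cK/K_0}.$$

Let $t\le T/16$ be regular. For $t<t_1<t_2<t_3\le2t$, consider the following event:

- At each $t_k$, all agents have $j$th coordinate 0, and the first agent has a value in $\big(\frac{k-1}{3Kt},\frac k{3Kt}\big)$.
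- All other values observed during $(t,2t]$ exceed $K/t$.

These $\binom t3$ events are disjoint, and each has conditional probability at least $c_Kt^{-3}$. On each of them, the three marked agents displace all three leaders, under both rules. Then $\rho_j(t_3)=0$, and this persists by (2.1). So a block $(t,2t]$ with a regular start achieves $\rho_j=0$ with conditional probability at least some $c_K'>0$.

Take $t$ to be the powers of 2 in $[2KK_0,T/16]$, and let $k_T\to\infty$ be their number. By Markov's inequality, at least half of them are regular with probability at least $1-2q_K$. Hence
$$P\{\rho_j(T)\ne0\}\le2q_K+(1-c_K')^{k_T/2}.$$
Let $T\to\infty$ and then $K\to\infty$. □

## References

[1] S. Mirjalili, S. M. Mirjalili, A. Lewis, Grey wolf optimizer, Advances in Engineering Software 69 (2014) 46–61.

[2] H. Wang, L. Shi, A theoretical framework and some promising findings of grey wolf optimizer, part I: analytical model of sampling distribution and stability analysis, arXiv preprint, 2022.

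[3] H. Wang, L. Shi, A theoretical framework and some promising findings of grey wolf optimizer, part II: global convergence analysis, arXiv preprint, 2022.

[4] A. V. Kononova, D. W. Corne, P. De Wilde, V. Shneer, F. Caraffini, Structural bias in population-based algorithms, Information Sciences 298 (2015) 468–490.

[5] J. Kůdela, The evolutionary computation methods no one should use, arXiv:2301.01984.

[6] Y. Xu, R. Zhong, J. Yu, The LLM proposes, the benchmark disposes: center bias in LLM-driven algorithm design, arXiv:2611.35819.

[7] P. Niu, S. Niu, N. Liu, L. Chang, The defect of the grey wolf optimization algorithm and its verification method, Knowledge-Based Systems 171 (2019) 37–43.

[8] R. Vrabel, Invariant coordinate subspaces and reachability obstructions in multiobjective swarm optimization, arXiv:2612.01385.

[9] H.-G. Beyer, D. V. Arnold, The steady state behavior of $(\mu/\mu_I,\lambda)$-ES on ellipsoidal fitness models disturbed by noise, Proceedings of GECCO, 2003.

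[10] R. Lande, Natural selection and random genetic drift in phenotypic evolution, Evolution 30 (1976) 314–334.

[11] R. C. Ball, T. M. A. Fink, N. E. Bowler, Stochastic annealing, Physical Review Letters 91 (2003) 030201.

[12] J. Z. HaoChen, C. Wei, J. D. Lee, T. Ma, Shape matters: understanding the implicit bias of the noise covariance, Proceedings of COLT, 2021.

[13] H. J. Kushner, Approximation and Weak Convergence Methods for Random Processes, MIT Press, 1984.

[14] R. J. Williams, An invariance principle for semimartingale reflecting Brownian motions in an orthant, Queueing Systems 30 (1998) 5–25.

[15] H. Tanaka, Stochastic differential equations with reflecting boundary condition in convex regions, Hiroshima Mathematical Journal 9 (1979) 163–177.
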